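\documentclass[conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\qsc}{q\mathrm{SC}}
\newcommand{\rR}{\mathrm{R}}
\newcommand{\rS}{\mathrm{S}}
\newcommand{\rA}{\mathrm{A}}

\begin{document}

\title{Universally optimal wiretap codes:\\ a short proof by random subgroups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
M.~Pathegama and A.~Barg studied coset coding for wiretap channels with a uniform message and a noiseless main channel. They proved that a universally optimal additive code minimizes R\'enyi-type leakage among additive codes of the same length and size: five measures, of orders $2$ and $\infty$, for a $q$-ary symmetric channel with error probability below $1-1/q$, and three measures of order $2$ for radially distributed erasures. We give a short common proof of these results. Both channels hide the input inside a coset of a random coordinate subgroup, and each of the measures is determined by an average of the fraction of such a subgroup that lies in the code.
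\end{abstract}

\section{Introduction}

In the wiretap channel of Wyner \cite{wyner}, a sender encodes a uniform message $M$ into a word $X\in\Z_q^n$, and an eavesdropper sees a corrupted version $Z$ of this word. Suppose that the intended receiver sees $X$ itself. In coset coding, the messages are the cosets of an additive code $C$, and $X$ is drawn uniformly from the coset $M$. The problem is to choose $C$, of a given length and size, so that $Z$ reveals as little as possible about $M$.

For binary erasures, Swain and Harrison \cite{swain} studied this problem for Shannon's mutual information, and Hunn and Harrison \cite{hunn} showed that simplex codes are optimal for the $\chi^2$-divergence. Pathegama and Barg \cite{PB} connected it with the \emph{universally optimal} (UO) codes of \cite{AB,CK,CZ}. They proved that an additive UO code is best among additive codes for the R\'enyi, Sibson, and Arimoto informations of orders $2$ and $\infty$ on the $q$-ary symmetric channel $\qsc(p)$ with $0<p<1-1/q$ \cite[Theorems 3.2 and 3.4]{PB}, and for three of the order-$2$ measures under radially distributed erasures \cite[Theorem 4.1]{PB}.

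Their proofs consist of three separate calculations. For the $\qsc$ at order $2$, they expand a squared convolution and write the resulting kernel in a binomial basis. At order $\infty$, they use the Fourier transform and a convolution square root of the noise. For erasures, they compute the second moment of the number of codewords that agree with an observation. The formula for Sibson's optimizer is then used to pass between measures.

We prove the same three theorems without these steps. Let $\pi_C(e)$ be the fraction of the words supported in a set $e$ of coordinates that belong to $C$. A double count shows that UO codes minimize averages of $\pi_C$ over permutation-invariant random sets. Translation symmetry reduces each measure to such an average, and only the random set changes. For erasures it is the erased set. The $\qsc$ resamples a hidden set $E$ of coordinates; the relevant set is $E$ at order $\infty$, and the union of two independent copies of $E$ at order $2$. We use no external result other than the nonnegativity of R\'enyi divergence.

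The ingredients have a history. The description of erasure leakage by subcodes goes back to Ozarow and Wyner \cite{OW}. The double count is the interpretation of binomial moments given by Ashikhmin and Barg \cite{AB}, and is closely related to Greene's theorem \cite{greene}. Viewing symmetric noise as resampling is standard \cite{odonnell}. For binary linear codes, Sullivan \cite{sullivan} showed that the code is its own most probable coset, and Samorodnitsky obtained identities equivalent to our Lemma~\ref{lem:qsc} by Fourier analysis \cite[Lemma 1.4 and the proof of Lemma 1.8]{sam}. Our contribution is a single elementary derivation of the theorems of \cite{PB}, valid for every $q$.

\section{Preliminaries}

\subsection{Codes and channels}

Let $G=\Z_q^n$, where $q\ge2$ is any integer. An \emph{additive code} is a subgroup $C\subseteq G$; it has $K=q^n/|C|$ cosets. In the coset scheme, $X$ is uniform on $G$ and $M=X+C$. As in \cite{PB}, the scheme is defined for additive codes, so these are the codes being compared.

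For $e\subseteq[n]$, let $G_e$ be the subgroup of words that vanish outside $e$, and put
\[
\pi_C(e)=\frac{|C\cap G_e|}{|G_e|}.
\]
A random set $E\subseteq[n]$ is \emph{radial} if $\Pr(E=e)$ depends only on $|e|$. We consider two channels, each with randomness independent of $X$.
\begin{itemize}
\item The $\qsc(p)$ outputs $Z=X-N$. The symbols of $N$ are independent, and each takes every nonzero value with probability $p/(q-1)$.
\item A \emph{radial erasure channel} draws a radial set $E$ and outputs $Z=(E,X|_{[n]\setminus E})$.
\end{itemize}

\subsection{UO codes and completely monotonic potentials}

Write $|x|$ for the Hamming weight. The \emph{energy} of a code $C\subseteq G$ for a potential $f:\{0,\dots,n\}\to\mathbb R$ is
\[
V_f(C)=\frac1{|C|}\sum_{x,y\in C}f(|x-y|).
\]
For additive $C$ this equals $\sum_{c\in C}f(|c|)$. With $\Delta f(i)=f(i+1)-f(i)$, we call $f$ \emph{completely monotonic} if $(-\Delta)^kf(i)\ge0$ whenever $i,k\ge0$ and $i+k\le n$.

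\begin{definition}
A code is \emph{universally optimal} if, for each completely monotonic potential, no subset of $G$ of the same size has smaller energy.
\end{definition}

Universal optimality enters only through the next lemma.

\begin{lemma}\label{lem:count}
Let $E$ be radial and let $h:\{0,\dots,n\}\to[0,\infty)$. An additive UO code minimizes $\EE[h(|E|)\,\pi_C(E)]$ among additive codes $C$ of its size.
\end{lemma}

\begin{proof}
Let $f_j(i)=\binom{n-i}{j}$. A word $c$ lies in $G_e$ exactly when the complement of $e$ consists of zero coordinates of $c$, so
\begin{equation}\label{eq:count}
\sum_{|e|=w}|C\cap G_e|=\sum_{c\in C}\binom{n-|c|}{n-w}=V_{f_{n-w}}(C).
\end{equation}
The expectation is a combination of these sums with nonnegative coefficients that do not depend on $C$. Each $f_j$ is completely monotonic (cf.\ \cite[Lemma 4]{CZ}), because Pascal's rule gives $(-\Delta)^kf_j(i)=\binom{n-i-k}{j-k}\ge0$.
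\end{proof}

\subsection{R\'enyi measures of secrecy}

Logarithms are to base $q$. For $\alpha\in(0,1)\cup(1,\infty)$, put
\begin{align*}
H_\alpha(P)&=\tfrac{\alpha}{1-\alpha}\log\|P\|_\alpha,\qquad
\|P\|_\alpha^\alpha=\sum_uP(u)^\alpha,\\
D_\alpha(P\|Q)&=\tfrac1{\alpha-1}\log\sum_uP(u)^\alpha Q(u)^{1-\alpha}.
\end{align*}
Let $P_{U|v}$ denote the law of $U$ given $V=v$. The R\'enyi, Sibson \cite{sibson}, and Arimoto \cite{arimoto} informations are
\begin{align*}
I^\rR_\alpha(U;V)&=D_\alpha(P_{UV}\|P_UP_V),\\
I^\rS_\alpha(U;V)&=\min_Q D_\alpha(P_{UV}\|P_UQ),\\
I^\rA_\alpha(U;V)&=H_\alpha(P_U)-\tfrac{\alpha}{1-\alpha}\log\sum_vP_V(v)\|P_{U|v}\|_\alpha.
\end{align*}
Values of probability zero are omitted, and the orders $0,1,\infty$ are defined as limits. Since $I^\rR_\alpha$ is symmetric, the two orderings of $M$ and $Z$ give five measures. Translation symmetry lets us compute them from a single conditional law.

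\begin{lemma}\label{lem:sym}
Let $(U,V)=(Z,M)$ for either channel, or $(U,V)=(M,Z)$ for the $\qsc$. For every $\alpha\in[0,\infty]$ and every value $v$ of $V$,
\begin{align}
I^\rS_\alpha(U;V)&=I^\rR_\alpha(U;V)=D_\alpha(P_{U|v}\|P_U),\label{eq:S}\\
I^\rA_\alpha(U;V)&=H_\alpha(P_U)-H_\alpha(P_{U|v}).\label{eq:A}
\end{align}
\end{lemma}

\begin{proof}
It suffices to treat $\alpha\ne0,1,\infty$. Replacing $X$ by $X+a$ translates $M$ and the unerased symbols of $Z$, and preserves their joint law. These translations are transitive on the values of $V$. Hence neither $\|P_{U|v}\|_\alpha$ nor $D_\alpha(P_{U|v}\|P_U)$ depends on $v$. The first fact gives \eqref{eq:A}. By the second, the sum defining $D_\alpha(P_{UV}\|P_UQ)$ factors:
\[
D_\alpha(P_{UV}\|P_UQ)=D_\alpha(P_{U|v}\|P_U)+D_\alpha(P_V\|Q).
\]
The last term is nonnegative and vanishes at $Q=P_V$, which gives \eqref{eq:S}.
\end{proof}

\section{Eavesdropper's channel $\qsc(p)$}

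Here $M$ and $Z$ are both uniform, and for uniform $P_U$ the right-hand sides of \eqref{eq:S} and \eqref{eq:A} agree. So all five measures equal $I_\alpha^\rR$; following \cite{PB}, we call their common value $I^\star_\alpha$. Take $V=Z$ and $v=0$. Since $Z$ is independent of $N$, and $Z=0$ means $X=N$, we get
\begin{equation}\label{eq:star}
I^\star_\alpha(M;Z)=\log K-H_\alpha(P_{N+C}),
\end{equation}
where $P_{N+C}(m)=\Pr(N\in m)$ is the law of the coset that contains the noise.

\begin{theorem}[{\cite[Theorems 3.2 and 3.4]{PB}}]\label{thm:qsc}
Let the eavesdropper's channel be $\qsc(p)$. For every $p\in[0,1-1/q]$, an additive UO code minimizes both $I_2^\star(M;Z)$ and $I_\infty^\star(M;Z)$ among additive codes of its size.
\end{theorem}

The sets $E$ and $E\cup E'$ in the next lemma are radial, so the theorem follows from it by Lemma~\ref{lem:count} with $h=1$.

\begin{lemma}\label{lem:qsc}
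Let $C$ be additive and $p\in[0,1-1/q]$. Let $E$ contain each coordinate independently with probability $\epsilon=pq/(q-1)$, and let $E'$ be an independent copy of $E$. Then
\begin{align*}
I^\star_2(M;Z)&=\log\big(K\,\EE\,\pi_C(E\cup E')\big),\\
I^\star_\infty(M;Z)&=\log\big(K\,\EE\,\pi_C(E)\big).
\end{align*}
\end{lemma}

\begin{proof}
We may generate $N$ as a uniform element of $G_E$: its symbols are then independent and take each nonzero value with probability $\epsilon/q=p/(q-1)$.

Let $(E',N')$ be an independent copy of $(E,N)$. Given $E$ and $E'$, the difference $N-N'$ is uniform on $G_E+G_{E'}=G_{E\cup E'}$. Therefore
\[
\sum_m\Pr(N\in m)^2=\Pr(N-N'\in C)=\EE\,\pi_C(E\cup E').
\]
Next, a coset $m$ of $C$ meets $G_E$ either in the empty set or in a coset of $C\cap G_E$. Thus $\Pr(N\in m\mid E)\le\pi_C(E)$, with equality for $m=C$, and
\[
\max_m\Pr(N\in m)=\Pr(N\in C)=\EE\,\pi_C(E).
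\]
The left-hand sides of these two displays are $q^{-H_\alpha(P_{N+C})}$ for $\alpha=2$ and $\alpha=\infty$. Substitute them into \eqref{eq:star}.
\end{proof}

\begin{remark}
The proof does not need the explicit potentials of \cite[Lemmas 3.3 and 3.5]{PB}, but they can be read off from it: they are the probability mass functions of $N-N'$ and $N$.
\end{remark}

\section{Eavesdropper's channels with erasures}

Radial erasure channels include the memoryless erasure channels and those that erase a uniformly chosen set of fixed size.

\begin{theorem}[{\cite[Theorem 4.1]{PB}}]\label{thm:er}
For every radial erasure channel, an additive UO code minimizes each of $I_2^\rR(Z;M)$, $I_2^\rS(Z;M)$, and $I_2^\rA(Z;M)$ among additive codes of its size.
\end{theorem}

An output with erased set $e$ has probability $\Pr(E=e)\,q^{|e|-n}$. This is a function $h(|e|)$ that does not depend on $C$, so $H_2(P_Z)$ does not depend on $C$ either. The theorem therefore follows from Lemma~\ref{lem:count} and the next lemma.

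\begin{lemma}\label{lem:er}
For an additive code $C$ and a radial erasure channel, with $h$ as above,
\begin{align*}
I_2^\rR(Z;M)&=I_2^\rS(Z;M)=\log\big(K\,\EE\,\pi_C(E)\big),\\
I_2^\rA(Z;M)&=H_2(P_Z)+\log\big(K\,\EE[h(|E|)\,\pi_C(E)]\big).
\end{align*}
\end{lemma}

\begin{proof}
Suppose that $x$ is sent and $e$ is erased. Given the output, the input is uniform on $x+G_e$, and a fraction $\pi_C(e)$ of this set lies in the true message $x+C$. Hence, with probability one,
\begin{equation}\label{eq:L}
L:=\frac{P_{MZ}(M,Z)}{P_M(M)P_Z(Z)}=K\pi_C(E).
\end{equation}
By definition $I_2^\rR=\log\EE L$, so \eqref{eq:S} gives the first line.

By \eqref{eq:A}, $I_2^\rA(Z;M)=H_2(P_Z)+\log\sum_zP_{Z|m}(z)^2$ for every message $m$. The sum thus equals its average over $m$, which is
\[
\sum_{m,z}P_{MZ}(m,z)P_{Z|m}(z)=\EE[P_Z(Z)L].
\]
Since $P_Z(Z)=h(|E|)$, \eqref{eq:L} gives the second line.
\end{proof}

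\section{Discussion and open problems}

The proof shows exactly how much of universal optimality is needed. An additive code satisfies the conclusions of Theorems~\ref{thm:qsc} and~\ref{thm:er} if and only if it minimizes each sum \eqref{eq:count} among \emph{additive} codes of its size. Nothing more was used above, and necessity follows from Lemma~\ref{lem:er} with $|E|=w$ fixed.

Pathegama and Barg ask whether a code that is not UO can be optimal \cite[Sec.~5]{PB}. Among coset schemes over $\Z_4$ it can. Let
\[
C=\{(a,\,b,\,a+b,\,a+2b):a,b\in\Z_4\}.
\]
Every additive $C'\subseteq\Z_4^4$ of size $16$ has $|C'\cap G_e|\ge\max(1,4^{|e|-2})$. The code $C$ attains this bound except at $e=\{2,3\}$, where $|C\cap G_e|=2$. So it minimizes \eqref{eq:count} for $w\ne2$, and gives the value $7$ for $w=2$. To give $6$, the code $C'$ would need minimum distance at least $3$. But a subgroup of order $16$ has at least four words in $\{0,2\}^4$, and two distinct such words of weight at least $3$ differ in at most two places. Thus $C$ is optimal. It is not UO, because the $[4,2,3]$ Reed--Solomon code over $\mathbb F_4$, with its symbols relabeled by $\Z_4$, has $V_{f_2}=6$. This example depends on the group structure of $\Z_4$ and does not settle the question for prime $q$.

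Identity \eqref{eq:L} also explains the role of order $2$ for erasures. It gives $I^\rR_\alpha=\frac1{\alpha-1}\log\EE[(K\pi_C(E))^{\alpha-1}]$, whereas Lemma~\ref{lem:count} controls only the first moment of $\pi_C$. Like \cite{PB}, we leave open the other orders, including Shannon's mutual information, as well as the measures $I_2^\rS(M;Z)$ and $I_2^\rA(M;Z)$ for erasures.

\begin{thebibliography}{99}

\bibitem{arimoto}
S.~Arimoto, ``Information measures and capacity of order $\alpha$ for discrete memoryless channels,'' in \emph{Topics in Information Theory}, North-Holland, 1977.

\bibitem{AB}
A.~Ashikhmin and A.~Barg, ``Binomial moments of the distance distribution: Bounds and applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~2, pp.~438--452, 1999.

\bibitem{CK}
H.~Cohn and A.~Kumar, ``Universally optimal distribution of points on spheres,'' \emph{J. Amer. Math. Soc.}, vol.~20, no.~1, pp.~99--148, 2007.

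\bibitem{CZ}
H.~Cohn and Y.~Zhao, ``Energy-minimizing error-correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~12, pp.~7442--7450, 2014.

\bibitem{greene}
C.~Greene, ``Weight enumeration and the geometry of linear codes,'' \emph{Stud. Appl. Math.}, vol.~55, pp.~119--128, 1976.

\bibitem{hunn}
D.~Hunn and W.~K. Harrison, ``Subspace decomposition of coset codes,'' arXiv:2402.09673, 2024.

\bibitem{odonnell}
R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{OW}
L.~H. Ozarow and A.~D. Wyner, ``Wire-tap channel II,'' \emph{AT\&T Bell Lab. Tech. J.}, vol.~63, no.~10, pp.~2135--2157, 1984.

\bibitem{PB}
M.~Pathegama and A.~Barg, ``Universally optimal (wiretap) codes,'' arXiv:2608.09040, 2026.

\bibitem{sam}
A.~Samorodnitsky, ``An upper bound on $\ell_q$ norms of noisy functions,'' arXiv:1809.09696, 2018.

\bibitem{sibson}
R.~Sibson, ``Information radius,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~14, no.~2, pp.~149--160, 1969.

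\bibitem{sullivan}
D.~D. Sullivan, ``A fundamental inequality between the probabilities of binary subgroups and cosets,'' \emph{IEEE Trans. Inf. Theory}, vol.~13, no.~1, pp.~91--94, 1967.

\bibitem{swain}
A.~Swain and W.~K. Harrison, ``Best linear wiretap coset codes must maximize minimum distance,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory (ISIT)}, 2025.

\bibitem{wyner}
A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, no.~8, pp.~1355--1387, 1975.

\end{thebibliography}

\end{document}
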